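\documentclass[onecolumn,nofootinbib,amsmath,amssymb,aps,pra]{revtex4-2}
\usepackage{amsthm}
\usepackage{hyperref}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\SC}{SC}
\DeclareMathOperator{\vol}{vol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Qubits, Bits and Samples in Streaming Quantum State Tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Known tradeoffs for quantum state tomography limit the quantum resources of the learner and treat classical memory as free. We charge for both. A streaming algorithm receives copies of a $d$-dimensional state of arbitrary rank, keeps $q$ qubits within a total memory of size $S\le d^2$, and sends its estimate to a write-only tape. For $S$ at least logarithmic, we give an algorithm that reaches Frobenius error $\epsilon/\sqrt d$, and hence trace distance $\epsilon$, with $\tilde O(d^4/(\epsilon^2M))$ samples, where $M=\min\{S,d\}+\sqrt{qS}$. For small $\epsilon$ we prove that this is optimal up to logarithmic factors among algorithms that meet the Frobenius guarantee and write the matrix entries in a predetermined order, provided $\epsilon^2q^2\le d+\sqrt{qS}$. This condition holds for all $q$ when $\epsilon\le1/d$, and for all $\epsilon$ when $q\le\sqrt d$. In this setting the advantage of collective measurements is therefore governed by the geometric mean of the quantum and the total memory. We also prove that samples times total memory is $\tilde\Theta(d^4/\epsilon^2)$ for trace distance and arbitrary output encodings of $\tilde O(d^2)$ bits, when the whole memory may be quantum and $\epsilon$ is below an inverse polylogarithm of $d$.
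\end{abstract}

\maketitle

\section{Introduction}

Collective measurements reduce the number of samples needed to learn a $d$-dimensional state to trace distance $\epsilon$ from $\Theta(d^3/\epsilon^2)$ to $\Theta(d^2/\epsilon^2)$~\cite{Haah,OW,Chen23}. Hu, Cervero-Mart\'in, Theil, Man\v{c}inska and Tomamichel~\cite{Hu} showed that a streaming algorithm can obtain this saving with $O(d^2\ln\frac d\epsilon)$ qubits. They count only quantum memory, and name the optimisation of classical memory as a further problem. The classical cost is substantial. The density matrix of 25 qubits has about $10^{15}$ entries, which one might send to external storage but cannot expect to update inside a controller. We ask what tomography costs when the whole working memory is smaller than the answer, and how much it then helps to make part of that memory quantum.

A tomography algorithm must output an estimate $\hat\rho$ of its input $\rho$ that meets a given accuracy with probability at least $2/3$. We make no promise on the rank, and we track three resources.
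\begin{itemize}
\item The \emph{sample complexity} $\SC$ is the number of copies of $\rho$ that are consumed.
\item The \emph{quantum memory} $q$ is the number of qubits kept from one sample to the next.
\item The \emph{total memory} $S\ge q$ counts these qubits together with all classical bits that are kept.
\end{itemize}
As is customary for space-bounded computation, the estimate goes to a write-only tape that does not count as memory. The symbols $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide powers of $\Lambda:=\ln(d/\epsilon)$. Throughout, $d\ge2$ and $\epsilon$ is below a sufficiently small absolute constant.

For $\Omega(\Lambda)\le S\le d^2$ we give an algorithm that achieves $\|\hat\rho-\rho\|_2\le\epsilon/\sqrt d$ with
\begin{align}\label{eq:upper}
\SC=\tilde O\left(\frac{d^4}{\epsilon^2M}\right),\qquad M:=\min\{S,d\}+\sqrt{qS}.
\end{align}
This Frobenius guarantee implies trace distance $\epsilon$, and it is the route to the trace-distance bounds in~\cite{OW,Hu}. Our main result is a converse. Every algorithm that meets this guarantee and writes the entries of $\hat\rho$ in a predetermined order needs
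\begin{align}\label{eq:lower}
\SC=\tilde\Omega\left(\frac{d^4}{\epsilon^2\min\{S,\ d+\sqrt{qS}+\epsilon^2q^2\}}\right).
\end{align}
The algorithm may be adaptive, and its qubits may stay coherent for the whole run. The two bounds agree whenever $\epsilon^2q^2\le d+\sqrt{qS}$, and also whenever $S\le d$ or $q=\Omega(S)$. In these ranges, and up to logarithms, quantum memory is worth no more than classical memory until $qS$ reaches $d^2$. Beyond that point, multiplying the total memory by a given factor saves as many samples as multiplying the number of qubits by the same factor.

A second converse holds for trace distance and places no condition on the format of the output. If the estimate is encoded in any way in $b$ bits, where $d^2\le b\le cd^2/\epsilon$ for an absolute constant $c>0$, then
\begin{align}\label{eq:coded}
\SC\cdot(S+\ln d)=\Omega\left(\frac{d^4}{\epsilon^2}\Big(\frac{d^2}{b}\Big)^2\right).
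\end{align}
For $b=\tilde O(d^2)$ this matches Eq.~\eqref{eq:upper} with $q=S$.

The difficulty in proving Eq.~\eqref{eq:lower} is that the two memories must be charged at different rates. We cut the quantum memory often and the classical memory rarely. After a cut, the classical memory acts as arbitrary advice about $\rho$, so a bound on the average Fisher information no longer suffices. We need control of the likelihood itself under a finite perturbation of $\rho$. We obtain it from an exponential tail bound on the gradient and the Laplacian of the likelihood of any measurement with $q$ qubits of memory.

Section~\ref{sec:comparison} reviews earlier work and defines the model, and Section~\ref{sec:prelim} collects preliminaries. Section~\ref{sec:likelihood} proves the likelihood bound. Section~\ref{sec:algorithm} gives the algorithm and the two converses. Section~\ref{sec:discussion} describes the cases that remain open.

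\section{Comparison with previous work}\label{sec:comparison}

\begin{table}[ht]
\begin{tabular}{|l|c|c|c|}
\hline
Access model & Qubits & Total memory & Samples\\
\hline
Fully coherent~\cite{Haah,OW} & $O(\frac{d^2}{\epsilon^2}\ln d)$ & not counted & $\Theta(d^2/\epsilon^2)$\\
Streaming Schur sampling~\cite{Hu} & $O(d^2\ln\frac d\epsilon)$ & not counted & $\Theta(d^2/\epsilon^2)$\\
Single-copy~\cite{Chen23} & one sample & not counted & $\Theta(d^3/\epsilon^2)$\\
$t$-coherent, $t\le d^2$~\cite{CLL,PSW,KLMR,NZ} & $O(t\ln d)$ & not counted & $\Theta(d^3/(\sqrt t\,\epsilon^2))$\\
\hline
This work, entrywise output & $q$ & $S$ & $\tilde\Theta(d^4/(\epsilon^2M))$\\
This work, coded output & $S$ & $S$ & $\tilde\Theta(d^4/(\epsilon^2S))$\\
\hline
\end{tabular}
\caption{Tomography without a rank promise. The last two rows hold under the conditions of Corollary~\ref{cor:tight}.}
\end{table}

\subsection{Fully coherent and $t$-coherent strategies}

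The optimal sample complexity is due to Haah et al.~\cite{Haah} and O'Donnell and Wright~\cite{OW}. We will use the lower bound $\Omega(d^2/\epsilon^2)$ of~\cite{Haah} for trace distance, which holds without any memory restriction. Chen, Li and Liu~\cite{CLL} initiated the study of tomography with joint measurements on $t$ samples. The optimal rate follows from the unbiased estimators of~\cite{PSW,PSTW} and the lower bounds of Keskin et al.~\cite{KLMR} and Nayak and Zhou~\cite{NZ}; the last work also settles the dependence on the rank.

These lower bounds are the closest to ours. They allow unlimited classical memory and no quantum memory between batches, so they cannot exceed $d^3/\epsilon^2$. Ours reach $d^4/\epsilon^2$ up to logarithms.

\subsection{Space-bounded strategies}

Lower bounds against a persistent quantum memory are known for tasks such as estimating Pauli observables~\cite{CCHL,TS}, again with free classical memory. Memory-bounded estimation from classical samples is studied in~\cite{SD}. Cutting a computation into time slices and charging for the memory at each cut is the method of Borodin and Cook~\cite{BC}. Its quantum version, in which the memory is replaced by the maximally mixed state, is used in~\cite{KSW}. Applied directly, this method charges a bit and a qubit equally.

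\subsection{Our setup and advantage}

\begin{definition}
A \emph{$(q,S)$-algorithm} has a memory of $q$ qubits and $S-q$ bits. In step $t$ it applies a quantum instrument with finitely many outcomes to its qubits and the $t$-th sample, and then discards the sample. The instrument may depend on $t$ and on the bits. The outcome determines the new bits and a string, possibly empty, that is appended to a write-only tape. We consider two kinds of output.
\begin{enumerate}
\item \emph{Entrywise output.} The entries $\hat\rho_{uv}$, $u\le v$, of a Hermitian matrix are written once each, each within one step, in an arbitrary order that is fixed in advance. The times of writing may depend on the data. The accuracy condition is $\|\hat\rho-\rho\|_2\le\epsilon/\sqrt d$.
\item \emph{Coded output.} At most $b$ bits are written, and $\hat\rho$ is an arbitrary function of them. The accuracy condition is $\frac12\|\hat\rho-\rho\|_1\le\epsilon$.
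\end{enumerate}
\end{definition}

Computation within a step is unrestricted. A free read-only random seed may also be allowed, because our lower bounds hold on average over a prior and the seed can then be fixed. Some limit on the output is necessary, since otherwise an algorithm with no memory could write down $O(d^3/\epsilon^2)$ raw single-copy outcomes.

To our knowledge, Eqs.~\eqref{eq:lower} and~\eqref{eq:coded} are the first sample lower bounds for tomography that depend on the classical memory.

\section{Preliminaries}\label{sec:prelim}

\subsection{Distance measures and estimators}

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for Schatten norms, $|\cdot|$ for the Euclidean norm and $\lesssim$ for inequality up to an absolute constant. The quantum relative entropy, in nats, is $D(\omega\|\sigma)$. If $\omega\preceq e^Q\sigma$, then $D(\omega\|\sigma)\le Q$. For a state $\omega$ on $A_1\cdots A_mR$ and any states $\rho_i$ and $\sigma_R$,
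\begin{align}\label{eq:super}
\sum_iD(\omega_{A_iR}\|\rho_i\otimes\omega_R)\le D\big(\omega\big\|{\textstyle\bigotimes_i}\rho_i\otimes\omega_R\big)\le D\big(\omega\big\|{\textstyle\bigotimes_i}\rho_i\otimes\sigma_R\big).
\end{align}
The first inequality is subadditivity of conditional entropy, and the gap in the second is $D(\omega_R\|\sigma_R)$. The system $R$ may be trivial.

\begin{lemma}\label{lem:shift}
Let $\omega,\sigma$ be states and $\iota=D(\omega\|\sigma)$. Let $A\succeq0$, $c\ge0$, and let $X\preceq c\id+A$ be Hermitian. Then
\begin{align}
\Tr[(\omega-\sigma)X]&\le2\sqrt{\iota\Tr[\sigma X^2]}+c\iota+2\Tr[(\omega+\sigma)A],\label{eq:shift}\\
\Tr[\omega A]&\le2\Tr[\sigma A]+2\|A\|\iota.\label{eq:positive}
\end{align}
\end{lemma}
\begin{proof}
Let $F=\|\sqrt\omega\sqrt\sigma\|_1^2$. By Uhlmann's theorem there are purifications $v+w$ of $\omega$ and $v$ of $\sigma$ with $|w|^2=2(1-\sqrt F)\le-\ln F\le\iota$. The left side of Eq.~\eqref{eq:shift} equals $2\,\mathrm{Re}\langle w|X|v\rangle+\langle w|X|w\rangle$. Apply Cauchy--Schwarz to the first term, and $|\sqrt Aw|^2\le2|\sqrt A(v+w)|^2+2|\sqrt Av|^2$ to the second. Eq.~\eqref{eq:positive} follows from $|\sqrt A(v+w)|^2\le2|\sqrt Av|^2+2|\sqrt Aw|^2$.
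\end{proof}

\begin{lemma}[\cite{PSW,PSTW}]\label{lem:estimator}
There is a measurement on $t$ copies of an unknown state $\sigma$ on $\mathbb C^k$ whose outcome is a Hermitian matrix $\hat\sigma$ with $\E\hat\sigma=\sigma$ and $\E\|\hat\sigma-\sigma\|_2^2\le2k/t+2k^2/t^{3/2}$.
\end{lemma}
This is the second-moment formula of~\cite[Theorem 1.9]{PSTW} traced against the swap, together with the bound $2\sqrt t$ on the expected height of the Young diagram.

\subsection{States near the maximally mixed state}

To each position $u<v$ associate the two matrices $(|u\rangle\langle v|+|v\rangle\langle u|)/\sqrt2$ and $i(|u\rangle\langle v|-|v\rangle\langle u|)/\sqrt2$. Together they form an orthonormal family $B_1,\dots,B_\nu$, where $\nu=d(d-1)$. For $\theta\in\mathbb R^\nu$ put
\begin{align}
B(\theta)=\sum_a\theta_aB_a,\qquad\rho_\theta=\frac{\id+B(\theta)}d.
\end{align}
Let $\gamma$ be the centred Gaussian measure with covariance $\alpha^2\id$, where $\alpha=C_0\epsilon/\sqrt d$ and $C_0$ is a large absolute constant. The standard bound on the norm of a Gaussian matrix gives $\E_\gamma\|B(\theta)\|\le r_0/2$, where $r_0=C_1\alpha\sqrt d$ and $C_1\ge1$ is absolute. We take $\epsilon$ small enough that $r_0\le1/16$. The convex body $\mathcal C=\{\theta:\|B(\theta)\|\le r_0\}$ has $\gamma(\mathcal C)\ge1/2$. Our prior $\mu$ is $\gamma$ conditioned on $\mathcal C$, so $\mu\le2\gamma$.

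The next two lemmas are proved in Appendix~\ref{apd:prior}.

\begin{lemma}\label{lem:ball}
For every matrix $\hat\rho$ we have $\mu\{\theta:\frac12\|\rho_\theta-\hat\rho\|_1\le\epsilon\}\le e^{-\nu}$.
\end{lemma}

\begin{lemma}\label{lem:change}
Let $p_\theta$ be the outcome distribution of a fixed POVM on $\rho_\theta^{\otimes\ell}$, and let $\|B(\theta)\|,\|B(\theta')\|\le1/2$. Then
\begin{align}\label{eq:chi}
\sum_z\frac{p_\theta(z)^2}{p_{\theta'}(z)}\le\exp\big(2\ell|\theta-\theta'|^2/d\big).
\end{align}
If moreover $k\ge2$ and $2k\|B(\theta-\theta')\|\le1$, then every outcome $z$ satisfies
\begin{align}\label{eq:harnack}
p_\theta(z)\le p_{\theta'}(z)^{1-1/k}\exp\big(2k\ell|\theta-\theta'|^2/d\big).
\end{align}
\end{lemma}

\section{Likelihoods of bounded-memory measurements}\label{sec:likelihood}

Fix a set of $K/2$ off-diagonal positions. Let $\cE$ be the corresponding set of $K$ coordinates of $\theta$, and put $\beta=K/d^2$. We will show that a measurement with little quantum memory is insensitive to a random perturbation of these coordinates. Classical memory is unlimited in this section.

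For a state $\rho$ with $\frac1{2d}\id\preceq\rho\preceq\frac2d\id$, define
\begin{align}
\tilde B_a=(d\rho)^{-1/2}B_a(d\rho)^{-1/2},\qquad W=\sum_{a\in\cE}\tilde B_a\otimes\tilde B_a,\qquad G=\Tr_2[(\id\otimes\rho)W^2].
\end{align}
The position $(u,v)$ contributes $|uv\rangle\langle vu|+|vu\rangle\langle uv|$ to $\sum_{a\in\cE}B_a\otimes B_a$. This sum is therefore a partial swap, with operator norm $1$ and squared Frobenius norm $K$. It follows that
\begin{align}\label{eq:W}
\Tr[\rho\tilde B_a]=0,\qquad\|W\|\le4,\qquad0\preceq G\preceq16\,\id,\qquad\Tr[\rho G]\le64\beta.
\end{align}
For a set $I$ of samples write $\tau_I=\rho^{\otimes I}$. For disjoint sets $L,R$ write $W_{LR}=\sum_{i\in L,j\in R}W_{ij}$.

The first lemma limits the correlation between two blocks of samples. It counts correlations by relative entropy, in the spirit of~\cite{BH}. It also separates the distance of the joint state from $\tau$ from the distances of its two marginals, which will be much smaller on average.

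\begin{lemma}\label{lem:correlation}
Let $|L|=|R|=m$, and let $\omega\preceq e^Q\tau_L\otimes\tau_R$ be a state, with $Q\ge1$. Put
\begin{align*}
D_L=D(\omega_L\|\tau_L),\quad D_R=D(\omega_R\|\tau_R),\quad y=D_R+2\ln(d+1),\quad U_R=\sum_{j\ne k\in R}\Tr[\omega_{jk}W].
\end{align*}
Then
\begin{align}\label{eq:correlation}
|\Tr[\omega W_{LR}]|\lesssim\sqrt{mQ\big(m\beta+D_R+|U_R|/d\big)}+Qy+\sqrt{mQy\min\{Q,\,m\beta+D_L\}}.
\end{align}
\end{lemma}

\begin{proof}
We bound $\Tr[\omega W_{LR}]$ from above; the same argument applies to $-W$. Introduce a $d$-dimensional system $0$, and let $H=\sum_{j\in R}W_{0j}$ and $V=\Tr[(\rho\otimes\omega_R)H^2]$. Then $\Tr[\omega W_{LR}]=\sum_{i\in L}\Tr[\omega_{iR}H]$.

\emph{Step 1: an operator bound on $H$.} Let $\bar\omega=(\omega_R+\tau_R)/2$. By convexity, $D(\bar\omega\|\tau_R)\le D_R$. Consider any operator $w\succeq0$ on $0R$ with $w_R\preceq\bar\omega$. Give system $0$ an extra level $|\bot\rangle$, on which $W$ and $G$ vanish, and add $|\bot\rangle\langle\bot|\otimes(\bar\omega-w_R)$ to $w$. This makes $w$ a state with marginal $\bar\omega$. By Eq.~\eqref{eq:super},
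\begin{align*}
\sum_{j\in R}D(w_{0j}\|w_0\otimes\rho)\le I(0:R)_w+D(\bar\omega\|\tau_R)\le y.
\end{align*}
Since $\Tr[(w_0\otimes\rho)W]=0$, Eq.~\eqref{eq:shift} and Cauchy--Schwarz give $\Tr[wH]\le2\sqrt{my\Tr[w_0G]}+4y$. Hence $\Tr[w(H-A\otimes\id)]\le h$ for either of the choices
\begin{align}\label{eq:choices}
(A,h)=\big(0,\ 8\sqrt{my}+4y\big)\qquad\text{or}\qquad(A,h)=\big(umG,\ y/u+4y\big),\quad u>0.
\end{align}
The dual of maximising $\Tr[w(H-A\otimes\id)]$ over these $w$ is minimising $\Tr[\bar\omega P_0]$ over $P_0\succeq0$ with $\id\otimes P_0\succeq H-A\otimes\id$. Both semidefinite programs are strictly feasible, so some feasible $P_0$ has $\Tr[\bar\omega P_0]\le h$. The operator $P=P_0+h\id$ on $R$ then satisfies
\begin{align}\label{eq:P}
H\preceq\id\otimes P+A\otimes\id,\qquad P\succeq h\id,\qquad\Tr[\omega_RP]\le3h,\qquad\Tr[\tau_RP]\le3h.
\end{align}

\emph{Step 2: filtering by $P$.} Let $Z=\Tr[\omega_RP]\in[h,3h]$ and $\tilde\omega=P^{1/2}\omega P^{1/2}/Z$. Then $\tilde\omega\preceq3e^Q\tau_L\otimes\sigma_R$ for the state $\sigma_R\propto P^{1/2}\tau_RP^{1/2}$. Eq.~\eqref{eq:super} gives
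\begin{align*}
\sum_{i\in L}D(\tilde\omega_{iR}\|\rho\otimes\tilde\omega_R)\le Q':=Q+\ln3.
\end{align*}
The operator $X=P^{-1/2}HP^{-1/2}$ satisfies $X\preceq\id+A\otimes P^{-1}$. In the state $\rho\otimes\tilde\omega_R$ it has mean zero and second moment at most $V/(Zh)$. Moreover,
\begin{align*}
Z\Tr[\tilde\omega_{iR}X]=\Tr[\omega_{iR}H],\qquad Z\Tr\big[(\tilde\omega_{iR}+\rho\otimes\tilde\omega_R)(A\otimes P^{-1})\big]=\Tr[(\omega_i+\rho)A].
\end{align*}
Applying Eq.~\eqref{eq:shift} for each $i$, multiplying by $Z$ and summing, we obtain
\begin{align}\label{eq:filtered}
\Tr[\omega W_{LR}]\le2\sqrt{3mQ'V}+3hQ'+2\sum_{i\in L}\Tr[(\omega_i+\rho)A].
\end{align}
With the first choice in Eq.~\eqref{eq:choices}, the last two terms are $O(Qy+Q\sqrt{my})$. With the second, Eqs.~\eqref{eq:super}, \eqref{eq:positive} and~\eqref{eq:W} bound them by $O(Qy+Qy/u+um(m\beta+D_L))$. Optimising $u$ and taking the better choice gives the last two terms of Eq.~\eqref{eq:correlation}.

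\emph{Step 3: the variance.} Let $J_a=\sum_{j\in R}\tilde B_a^{(j)}$. Then $V=\sum_{a,b\in\cE}\Tr[\rho\tilde B_a\tilde B_b]\Tr[\omega_RJ_aJ_b]$. Both factors are Gram matrices in $(a,b)$, and the first has norm at most $8/d$. Thus
\begin{align*}
V\le\frac8d\sum_{a\in\cE}\Tr[\omega_RJ_a^2]=\frac8d\Big(\sum_{j\in R}\Tr\Big[\omega_j\sum_{a\in\cE}\tilde B_a^2\Big]+U_R\Big).
\end{align*}
The operator $\sum_{a\in\cE}\tilde B_a^2$ has norm at most $4d$, and its mean in $\rho$ is at most $8K/d$. Eqs.~\eqref{eq:super} and~\eqref{eq:positive} now give $V\lesssim m\beta+D_R+|U_R|/d$, which we substitute into Eq.~\eqref{eq:filtered}.
\end{proof}

We next apply this lemma to measurements.

\begin{definition}
A \emph{$q$-qubit measurement} on $\ell$ samples starts with a memory $\mathcal M$ of $q$ qubits in a fixed state. For each sample it applies an instrument with one Kraus operator $\mathcal M\otimes\mathbb C^d\to\mathcal M$ for each of finitely many outcomes. The instrument may depend on all earlier outcomes. The result is the transcript $z=(z_1,\dots,z_\ell)$.
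\end{definition}

Any $\ell$ consecutive steps of a $(q,S)$-algorithm, started from a given memory state, become such a measurement once we record the Kraus indices. Let $p_\theta(z)$ be the probability of $z$ on $\rho_\theta^{\otimes\ell}$, and omit transcripts whose POVM element is zero. We write $\nabla$ and $\nabla^2$ for the gradient and the Laplacian in the coordinates $\cE$, and define
\begin{align}
Y_\theta(z)=2\left|\frac{\nabla p_\theta(z)}{p_\theta(z)}\right|^2-\frac{\nabla^2p_\theta(z)}{p_\theta(z)}.
\end{align}

\begin{lemma}\label{lem:tail}
Let $\|B(\theta)\|\le1/2$ and $2q+\ln(24\ell^2)\le x\le K$, where $\ell$ is a power of two. For a sufficiently large absolute constant $C_2$, put
\begin{align}
\Gamma=C_2\ln^3(2d\ell)\left(\ell+\ell\sqrt{\beta x}+x^{3/2}\sqrt\ell\right).
\end{align}
Every $q$-qubit measurement on $\ell$ samples satisfies $|Y_\theta|\le12\ell^2$ and $\Pr_{z\sim p_\theta}[Y_\theta(z)>\Gamma]\le2e^{-2x}$.
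\end{lemma}

\begin{proof}
Put $\rho=\rho_\theta$ and $\tau=\rho^{\otimes\ell}$. Associate with the POVM element $E_z$ the state $\psi=\tau^{1/2}E_z\tau^{1/2}/p_\theta(z)$, which we regard as a random variable with mean $\tau$. Differentiating $\Tr[E_z\rho_\theta^{\otimes\ell}]$ gives
\begin{align}\label{eq:Y}
Y_\theta=2\sum_{i,j}\Tr[(\psi_i\otimes\psi_j)W]-\sum_{i\ne j}\Tr[\psi_{ij}W].
\end{align}
Hence $|Y_\theta|\le12\ell^2$. This also proves the tail bound when $\ell<x$, so assume $\ell\ge x$.

\emph{Step 1: using the memory bound.} The POVM element of a prefix $z_{\le t}$ is a sum of $2^q$ operators on the first $t$ samples, one for each eigenvector of the initial memory state. Each has rank at most $2^q$. Summing over the continuations of the prefix therefore gives
\begin{align}\label{eq:prefix}
\E[\psi\mid z_{\le t}]=\xi^{(t)}\otimes\rho^{\otimes(\ell-t)},\qquad\operatorname{rank}\xi^{(t)}\le4^q.
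\end{align}
The marginal $\psi_{[1,t]}$ is supported within the support of $\xi^{(t)}$. Let $\kappa_t=\Tr[(\xi^{(t)})^{-1}\psi_{[1,t]}]$, with the inverse taken on that support. Then $\psi_{[1,t]}\preceq\kappa_t\xi^{(t)}$ and $\E\kappa_t\le4^q$. By Markov's inequality, $\max_t\kappa_t\le e^{3x}$ except with probability $\ell4^qe^{-3x}\le e^{-2x}$.

Suppose the tail bound fails. Then the event that $\max_t\kappa_t\le e^{3x}$ and $Y_\theta>\Gamma$ has probability at least $e^{-2x}$. Let $\E'$ denote expectation conditioned on this event, and put $\bar\psi=\E'\psi\preceq e^{2x}\tau$. If an interval $L$ ends at $t$ and an interval $R$ starts at $t+1$, Eq.~\eqref{eq:prefix} gives
\begin{align}
\E'[\psi_L\otimes\psi_R]\preceq e^{5x}\,\E[\xi^{(t)}_L\otimes\psi_R]=e^{5x}\,\tau_L\otimes\tau_R.
\end{align}
The states $\E'[\psi_L\otimes\psi_R]$ and $\bar\psi_{LR}$ have the same marginals on $L$ and on $R$. When $|L|=|R|=m$, both satisfy Lemma~\ref{lem:correlation} with $Q=\min\{5x,2m\ln(2d)\}$. The second value is allowed because $\rho\succeq\id/(2d)$.

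\emph{Step 2: summing over scales.} Let $(L,R)$ run over the left and right halves of all dyadic intervals in $[1,\ell]$, and put
\begin{align*}
\Sigma=\sum_{(L,R)}\Big(\big|\Tr\big[\E'[\psi_L\otimes\psi_R]W_{LR}\big]\big|+\big|\Tr[\bar\psi_{LR}W_{LR}]\big|\Big).
\end{align*}
Each pair $i<j$ is separated by exactly one $(L,R)$, so Eq.~\eqref{eq:Y} gives $\E'Y_\theta\le8\ell+4\Sigma$.

Write $\lambda=\ln(2d\ell)$, and consider the $N=\ell/(2m)$ pairs with $|L|=m$. They are disjoint, so Eq.~\eqref{eq:super} and the definition of $\Sigma$ give
\begin{align*}
\sum(D_L+D_R)\le2x,\qquad\sum y\lesssim N\lambda+x,\qquad\sum|U_R|\le2\Sigma.
\end{align*}
We sum the three terms of Eq.~\eqref{eq:correlation} over these pairs, using Cauchy--Schwarz.
\begin{itemize}
\item The first contributes $O\big(\sqrt{\ell x(\ell\beta+x+\Sigma/d)}\big)$.
\item The second contributes $O(QN\lambda+Qx)=O(\ell\lambda^2+x^2)$.
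\item If $N\ge x$, we bound the minimum in the third by $m\beta+D_L$ and obtain $O\big(\sqrt{\ell x\lambda(\ell\beta+x)}\big)$. If $N<x$, we bound it by $Q$ and obtain $O\big(x^{3/2}\sqrt{\ell\lambda}\big)$.
\end{itemize}
There are $O(\lambda)$ values of $m$, and $x^2\le x^{3/2}\sqrt\ell$. Thus
\begin{align*}
\Sigma\lesssim\lambda^3\big(\ell+\ell\sqrt{\beta x}+x^{3/2}\sqrt\ell\big)+\lambda\sqrt{\ell x\Sigma/d}.
\end{align*}
Solving for $\Sigma$ replaces the last term by $O(\lambda^2\ell x/d)$. This is $O(\lambda^2\ell\sqrt{\beta x})$ because $x\le K$. For large $C_2$ we conclude that $\E'Y_\theta\le\Gamma$, a contradiction.
\end{proof}

We now pass from derivatives to a finite perturbation. Let $\delta_t$ be standard Brownian motion in $\mathbb R^\cE$, started at zero, and let
\begin{align*}
\mathcal D=\{\delta:\|B(\delta)\|<1/8,\ |\delta|^2<4K\alpha^2\}.
\end{align*}
Jensen's inequality gives $\E\|B(\delta_{\alpha^2})\|\le r_0/2$. By Doob's maximal inequality, each of the two constraints is violated by time $\alpha^2$ with probability at most $1/4$. Let $\mu_\cE$ be the law of $\delta_{\alpha^2}$ conditioned on the path staying in $\mathcal D$. It is at most twice the Gaussian measure with covariance $\alpha^2\id$ on $\mathbb R^\cE$.

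\begin{theorem}\label{thm:smooth}
Let $\theta\in\mathcal C$, and let $\ell$, $x$ and $\Gamma$ be as in Lemma~\ref{lem:tail}. Suppose that
\begin{align}\label{eq:conditions}
32\ell K\alpha^2/d\le x\qquad\text{or}\qquad2\alpha^2\Gamma\le x.
\end{align}
For every $q$-qubit measurement on $\ell$ samples, with probability at least $1-16\ell e^{-x/4}$ over $z\sim p_\theta$,
\begin{align}\label{eq:good}
\ln p_\theta(z)\le x+\E_{\delta\sim\mu_\cE}\ln p_{\theta+\delta}(z).
\end{align}
\end{theorem}

\begin{proof}
Put $\cL_z(\delta)=p_{\theta+\delta}(z)/p_\theta(z)$, $\zeta=e^{-x/2}$ and $\phi(\delta)=\sum_zp_\theta(z)/(\cL_z(\delta)+\zeta)$. We claim that
\begin{align}\label{eq:phi}
\E_{\mu_\cE}\phi\le4e^{x/4}.
\end{align}
Under the first condition in Eq.~\eqref{eq:conditions}, this follows from Eq.~\eqref{eq:chi} and $|\delta|^2<4K\alpha^2$. Under the second, we compute on $\mathcal D$ that
\begin{align*}
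\nabla^2\frac1{\cL_z+\zeta}=\frac{2|\nabla\cL_z|^2}{(\cL_z+\zeta)^3}-\frac{\nabla^2\cL_z}{(\cL_z+\zeta)^2}\le\frac{\cL_z\,Y_{\theta+\delta}(z)}{(\cL_z+\zeta)^2}\le\frac\Gamma{\cL_z+\zeta}+\frac{\cL_z}{\zeta^2}\big(Y_{\theta+\delta}(z)-\Gamma\big)_+.
\end{align*}
Since $p_\theta\cL_z=p_{\theta+\delta}$, Lemma~\ref{lem:tail} at the point $\theta+\delta$ gives
\begin{align*}
\nabla^2\phi\le\Gamma\phi+24\ell^2e^{-x}\le\Gamma(\phi+1).
\end{align*}
By It\^o's formula, $e^{-\Gamma t/2}(\phi(\delta_t)+1)$, stopped on leaving $\mathcal D$, is a supermartingale. Its initial value is at most $2$, and conditioning on staying in $\mathcal D$ costs a further factor $2$. This proves Eq.~\eqref{eq:phi}.

By Markov's inequality, $\Pr_{z,\delta}[\cL_z\le\zeta]\le8e^{-x/4}$. We always have $\cL_z\ge e^{-\ell}$, because $\rho_{\theta+\delta}\succeq\rho_\theta/2$. Hence $\E_\delta\ln(1/\cL_z)\le x/2+\ell\Pr_\delta[\cL_z\le\zeta]$. This exceeds $x$ only if $\Pr_\delta[\cL_z\le\zeta]>1/(2\ell)$, and a second application of Markov's inequality finishes the proof.
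\end{proof}

\section{A streaming algorithm and matching lower bounds}\label{sec:algorithm}

The algorithm estimates a few diagonal blocks of $\rho$ at a time. It is a block version of the single-copy scheme that measures along perfect matchings, used for example in~\cite{FO}. By embedding we may assume that $d$ is a power of two.

\medskip
\noindent\textbf{Algorithm 1.} The parameters are a power of two $k\le d/2$, a buffer size $t\le k^2$ and a phase length $N$. Split the computational basis into $d/k$ groups of size $k$, labelled by bit strings. For each nonzero label $s$, run the following phase.
\begin{enumerate}
\item Pair each group $u$ with $u\oplus s$. Give every pair an empty quantum buffer and a classical $2k\times2k$ accumulator, initially zero.
\item For each of $N$ fresh samples, measure which pair it lies in. Place the remaining $2k$-dimensional state in the buffer of that pair.
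\item When a buffer holds $t$ states, measure them as in Lemma~\ref{lem:estimator} and add $t\hat\sigma$ to the accumulator. At the end of the phase, do the same for each nonempty buffer, with its actual size in place of $t$.
\item Divide the accumulators by $N$, write the entries that have not yet been written, and clear the memory.
\end{enumerate}

The accumulators limit the block size to $k\approx S/d$. The qubits are shared among about $d/k$ buffers, so $t\approx qS/d^2$. The gain $\sqrt t$ of a joint measurement then produces the geometric mean in Eq.~\eqref{eq:upper}.

\begin{theorem}\label{thm:upper}
Let $C\Lambda\le S\le d^2$ for a sufficiently large absolute constant $C$, and let $0\le q\le S$. There is a $(q,S)$-algorithm with entrywise output that uses $\tilde O(d^4/(\epsilon^2M))$ samples and writes $O(d^2\Lambda)$ bits.
\end{theorem}

\begin{proof}
In one phase, let $p_j\sigma_j$ be the block of $\rho$ on pair $j$, with $\sigma_j$ a state, and let $N_j$ samples land there. Given these counts, the batches are independent and accumulator $j$ has mean $N_j\sigma_j$. By Lemma~\ref{lem:estimator}, a batch of size $t'\le t$ contributes at most $4kt'+8k^2\sqrt t$ to the total variance. If $N\ge d^2$, there are at most $N/t+d/(2k)\le3N/(2t)$ batches. The counts contribute a further $\sum_j\operatorname{Var}(N_j)\|\sigma_j\|_2^2\le N$. Summing over fewer than $d/k$ phases,
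\begin{align}
\E\|\hat\rho-\rho\|_2^2\le\frac dN\Big(5+\frac{12k}{\sqrt t}\Big).
\end{align}
By Markov's inequality, $N=O(d^2k/(\epsilon^2\sqrt t))$ gives error at most $\epsilon/(2\sqrt d)$ with probability $0.9$. The total number of samples is $O(d^3/(\epsilon^2\sqrt t))$. With probability $0.99$, all entries of all batch estimates are bounded by a fixed polynomial in $d/\epsilon$. We may therefore truncate and round them to $O(\Lambda)$ bits, at an additional error below $\epsilon/(2\sqrt d)$.

Between samples the algorithm keeps at most $\frac d{2k}(t-1)\log_2(2k)$ qubits and $C'dk\Lambda$ bits, for a constant $C'$. If $S\ge2C'd\Lambda$, take $k$ maximal subject to $C'dk\Lambda\le S/2$. Then take $t\le k^2$ maximal subject to using at most $\min\{q,S/2\}$ qubits; spare qubits can store bits. This gives $d\sqrt t=\tilde\Omega(\min\{S,d+\sqrt{qS}\})=\tilde\Omega(M)$.

For smaller $S$, take $k=t=1$ and keep only $\Theta(S/\Lambda)$ accumulators. Repeat each phase with fresh samples until every pair has been served, ignoring samples that land elsewhere. The error bound is unchanged, and the number of samples is $O(d^4\Lambda/(S\epsilon^2))$.
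\end{proof}

Projecting $\hat\rho$ onto the set of states does not increase its Frobenius error, and the result is within trace distance $\epsilon/2$ of $\rho$. Thus Theorem~\ref{thm:upper} also gives an algorithm with coded output and $b=O(d^2\Lambda)$.

\subsection{Complexity with respect to Frobenius norm}

\begin{theorem}\label{thm:lower}
Let $1\le S\le d^2$ and $0\le q\le S$. Every $(q,S)$-algorithm with entrywise output uses
\begin{align*}
n=\tilde\Omega\left(\frac{d^4}{\epsilon^2\min\{S,\ d+\sqrt{qS}+\epsilon^2q^2\}}\right)
\end{align*}
samples.
\end{theorem}

\begin{proof}
Draw $\theta\sim\mu$ and give the algorithm copies of $\rho_\theta$. We may assume $n\le d^4/\epsilon^2$.

\emph{Step 1: parameters.} Let $x=2q+\lceil C\Lambda\rceil$ for a large constant $C$. If $100x>\nu$, then $q\gtrsim d^2$ or $\Lambda\gtrsim d^2$, and the claim follows from $n=\Omega(d^2/\epsilon^2)$~\cite{Haah}. Otherwise put $K=\min\{100(S+x),\nu\}$, which is even and at least $100x$. Let $\ell$ be the largest power of two that satisfies Eq.~\eqref{eq:conditions}. The value $1$ satisfies the first condition, and either condition implies $\ell\le d^3/\epsilon^2$. Hence $x\ge2q+\ln(24\ell^2)$, and Theorem~\ref{thm:smooth} applies. Substituting $\alpha^2=C_0^2\epsilon^2/d$ into Eq.~\eqref{eq:conditions} gives
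\begin{align}\label{eq:ell}
\ell=\tilde\Omega\left(\frac{xd^2}{\epsilon^2\min\{K,\ d+\sqrt{xK}+\epsilon^2x^2\}}\right).
\end{align}
We have $x\lesssim(q+1)\Lambda$, $K\lesssim S\Lambda$ and $S\le d^2$. It therefore suffices to prove $n\gtrsim\ell d^2/x$.

\emph{Step 2: a group of entries that is written quickly.} Divide the stream into chunks of $\ell$ samples, adding idle steps at the end as needed. Following the output order, form $g=\lfloor\nu/K\rfloor$ consecutive groups of $K/2$ off-diagonal entries. The \emph{window} of a group runs from the chunk in which its first entry is written to the chunk in which its last is written. If $K=\nu$, we instead let the only window start at the first chunk. The lengths of the windows sum to at most $n/\ell+g$.

Put $J=\lfloor4n/(\ell g)\rfloor+4$. In a successful run, the output determines an estimate $\hat\theta$ with $|\hat\theta-\theta|^2\le\epsilon^2d$. At least half of the groups then have a window of at most $J$ chunks and squared error at most $4\epsilon^2d/g\le16K\alpha^2/C_0^2$. So some fixed group has both properties with probability at least $1/3$. Let $\cE$ be its set of coordinates.

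\emph{Step 3: cutting the quantum memory at every chunk.} Condition on $\theta$ and on the full transcript before a chunk. This fixes the memory state at the start of the chunk, which is then a $q$-qubit measurement. Call the chunk \emph{good} if its transcript satisfies Eq.~\eqref{eq:good}, where the initial memory state is held fixed as $\delta$ varies. By Theorem~\ref{thm:smooth} and a union bound, all chunks are good with probability at least $11/12$ when $C$ is large.

Let $w$ consist of the index of the first chunk of the window, the classical memory at the start of that chunk, and the number of entries written before it. If $K<\nu$, then $w$ takes at most $2^Snd^2\le e^{K/100}$ values. If $K=\nu$, it takes one value. Let $\mathbf z=(z^1,\dots,z^J)$ be the transcripts of the $J$ chunks from that point on. When the window has at most $J$ chunks, $(w,\mathbf z)$ determines $\hat\theta_\cE$. For other values of $(w,\mathbf z)$, set $\hat\theta_\cE=0$.

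Define a reference process that starts from $w$, receives copies of $\rho_{\theta'}$, and resets its qubits to the maximally mixed state before every chunk. Its classical memory evolves as in the algorithm. Let $r_{\theta'}(\mathbf z|w)$ be its transcript distribution, which is a product of $J$ conditional probabilities. Every state of $q$ qubits is at most $2^q$ times the maximally mixed state. By Eq.~\eqref{eq:good}, the true conditional probability of a good transcript $z^j$ is therefore at most
\begin{align*}
e^x2^q\exp\E_\delta\ln r_{\theta+\delta}(z^j|w,z^{<j}).
\end{align*}
Multiply these bounds, apply Jensen's inequality once, and sum over the earlier histories that are consistent with $w$. For every $\theta\in\mathcal C$ we get
\begin{align}\label{eq:dominate}
\Pr[w,\mathbf z,\text{ all chunks good}\mid\theta]\le e^{2xJ}\,\E_{\delta\sim\mu_\cE}\,r_{\theta+\delta}(\mathbf z|w).
\end{align}

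\emph{Step 4: cutting the classical memory once.} Steps 2 and 3 give
\begin{align*}
\frac14\le e^{2xJ}\sum_w\E_{\theta,\delta}\sum_{\mathbf z}r_{\theta+\delta}(\mathbf z|w)\,\mathbf 1\Big[|\hat\theta_\cE(w,\mathbf z)-\theta_\cE|^2\le16K\alpha^2/C_0^2\Big].
\end{align*}
Set $r_{\theta'}=0$ when $\|B(\theta')\|>1/2$. At the cost of a factor $4$, replace $\mu$ and $\mu_\cE$ by the unconditioned Gaussians. Given $\theta+\delta$, the vector $\theta_\cE$ is then Gaussian with covariance $\frac{\alpha^2}2\id$. The unit ball of $\mathbb R^K$ has volume at most $(2\pi e/K)^{K/2}$, so the indicator has conditional expectation at most $(32e/C_0^2)^{K/2}\le e^{-K}$. Hence
\begin{align*}
\frac14\le4e^{2xJ+K/100-K}.
\end{align*}
It follows that $J\ge0.45K/x\ge45$, and so $4n/(\ell g)\ge J-4\ge0.4K/x$. Since $gK\ge\nu/2$, we conclude that $n\ge\ell\nu/(20x)$.
\end{proof}

\subsection{Complexity with respect to trace norm}

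With coded output, a piece of the tape need not refer to any particular entries. We instead use concentration of measure to show that each bit written during a short stretch of the stream says little about the state.

\begin{theorem}\label{thm:coded}
There is an absolute constant $c>0$ such that the following holds for $d^2\le b\le cd^2/\epsilon$. Every $(q,S)$-algorithm with coded output of at most $b$ bits uses
\begin{align*}
n=\Omega\left(\frac{d^4}{\epsilon^2(S+\ln d)}\Big(\frac{d^2}b\Big)^2\right)
\end{align*}
samples.
\end{theorem}

\begin{proof}
Let $k=16b/\nu$. For small $c$ we have $4kr_0\le1$, so Eq.~\eqref{eq:harnack} applies to any two points of $\mathcal C$. Divide the stream into $J=\lceil n/\ell\rceil$ chunks of length $\ell=\lfloor d/(8k^2\alpha^2)\rfloor\ge1$. Let $p_{j,\theta}(s)$ be the probability that chunk $j$ writes the string $s$ when the entire memory starts maximally mixed. The true probability of writing $s_1,\dots,s_J$ is at most $2^{SJ}\prod_jp_{j,\theta}(s_j)$.

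Let $m_j(s)$ be a median of $p_{j,\theta}(s)$ under $\mu$. Markov's inequality gives $\sum_sm_j(s)\le2$. The closed set $A_{j,s}=\{\theta\in\mathcal C:p_{j,\theta}(s)\le m_j(s)\}$ has Gaussian measure at least $1/4$. We use Gaussian concentration in the form~\cite{Maurey}
\begin{align*}
\gamma(A)\,\gamma\{\theta:\operatorname{dist}(\theta,A)>2\alpha\sqrt v\}\le e^{-v}.
\end{align*}
Put $v(s)=2|s|+\ln(200J)$, where $|s|$ is the length of $s$. Then $\sum_{j,s}8e^{-v(s)}\le1/6$. So, with $\mu$-probability at least $5/6$, the point $\theta$ is within distance $2\alpha\sqrt{v(s)}$ of $A_{j,s}$ for all $j$ and $s$. For these $\theta$, Eq.~\eqref{eq:harnack} gives
\begin{align*}
p_{j,\theta}(s)\le m_j(s)^{1-1/k}e^{v(s)/k}\le\big(m_j(s)+e^{-v(s)}\big)e^{2v(s)/k}.
\end{align*}
The bracket does not depend on $\theta$, and its sum over $s$ is at most $3$. Every possible output satisfies $\sum_j2v(s_j)/k\le\nu/4+J\ln(200J)$. By Lemma~\ref{lem:ball}, each output is correct on a set of prior measure at most $e^{-\nu}$. Summing over outputs,
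\begin{align*}
\frac23-\frac16\le2^{SJ}(600J)^Je^{-3\nu/4}.
\end{align*}
Thus $J(S+\ln(1200J))\ge3\nu/4$, which implies $J\gtrsim d^2/(S+\ln d)$. If $J\ge2$, then $n\ge J\ell/2$, and the claim follows from $\ell\gtrsim d^2/(k\epsilon)^2$. If $J=1$, then $S+\ln d\gtrsim d^2$, and it follows from $n=\Omega(d^2/\epsilon^2)$.
\end{proof}

Since $\min\{S,d+\sqrt{qS}\}=\Theta(M)$, Theorems~\ref{thm:upper}, \ref{thm:lower} and~\ref{thm:coded} combine as follows.

\begin{corollary}\label{cor:tight}
Let $C\Lambda\le S\le d^2$ and $0\le q\le S$.
\begin{enumerate}
\item With entrywise output, the optimal sample complexity is $\tilde\Theta(d^4/(\epsilon^2M))$ if $\epsilon^2q^2\le d+\sqrt{qS}$, if $S\le d$, or if $q=\Omega(S)$. The first condition holds whenever $\epsilon\le1/d$ or $q\le\sqrt d/\epsilon$.
\item With $q=S$ and coded output of $b=Cd^2\Lambda^a$ bits, for any fixed $a\ge1$, the optimal sample complexity is $\tilde\Theta(d^4/(\epsilon^2S))$, provided $b\le cd^2/\epsilon$.
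\end{enumerate}
\end{corollary}

\section{Discussion}\label{sec:discussion}

Quantum and classical memory play complementary roles in tomography. The classical memory determines how much of the matrix can be estimated at once, and the quantum memory determines how efficiently that part is measured. In the setting of Corollary~\ref{cor:tight}(1), a device with $q$ qubits gains nothing from them, up to logarithms, unless its total memory exceeds $d^2/q$.

Since every sample takes at least one step, both lower bounds are also time--space tradeoffs. For $S\le d$ they are tight in this sense too, under the conditions of Corollary~\ref{cor:tight}. There Algorithm 1 has $k=t=1$, and a random Pauli measurement can serve as the estimator. Each sample then costs $O(\ln d)$ gates and a constant number of counter updates.

Three gaps remain. First, we have not removed the term $\epsilon^2q^2$ from Theorem~\ref{thm:lower}, so the bounds need not match when both $\epsilon$ and $q$ are large. This term comes from $x^{3/2}\sqrt\ell$ in Lemma~\ref{lem:tail}, and we expect Eq.~\eqref{eq:upper} to be optimal there as well. Second, the geometric mean is proved necessary only for a predetermined order of entries and the Frobenius norm. The proof uses $\|W\|=O(1)$, which holds for sets of matrix entries but fails for general subspaces of observables. For coded output our lower bound involves only the total memory. Third, we have not treated states of bounded rank or accuracy in infidelity, both of which are covered by the algorithm of~\cite{Hu}.

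\appendix

\section{Properties of the prior}\label{apd:prior}

\begin{proof}[Proof of Lemma~\ref{lem:ball}]
Any two points of the set satisfy $\|B(\theta-\theta')\|_1\le4\epsilon d$. By duality of the trace and operator norms, the set lies in a translate of $4\epsilon dr_0\,\mathcal C^\circ$, where $\mathcal C^\circ$ is the polar body of $\mathcal C$. The Blaschke--Santal\'o inequality bounds $\vol\mathcal C\cdot\vol\mathcal C^\circ$ by the squared volume of the Euclidean unit ball, which is at most $(2\pi e/\nu)^\nu$. Since $\gamma(\mathcal C)\ge1/2$, we have $\vol\mathcal C\ge\frac12(2\pi\alpha^2)^{\nu/2}$. The density of $\mu$ is at most $2(2\pi\alpha^2)^{-\nu/2}$. The set therefore has measure at most
\begin{align*}
4\left(\frac{4e\,\epsilon dr_0}{\nu\alpha^2}\right)^\nu\le4\left(\frac{8eC_1}{C_0}\right)^\nu,
\end{align*}
which is at most $e^{-\nu}$ for large $C_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:change}]
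We simulate the two states from classical data, as in Matsumoto's reverse test~\cite{Matsumoto}. Write $\rho=\rho_\theta$ and $\sigma=\rho_{\theta'}$, and take the spectral decomposition $\sigma^{-1/2}(\rho-\sigma)\sigma^{-1/2}=\sum_ss\,\Pi_s$. Put $f(s)=\Tr[\sigma\Pi_s]$ and $\sigma_s=\sigma^{1/2}\Pi_s\sigma^{1/2}/f(s)$. Then
\begin{align*}
\sigma=\sum_sf(s)\sigma_s,\qquad\rho=\sum_sf(s)(1+s)\sigma_s.
\end{align*}
So $p_{\theta'}$ and $p_\theta$ arise by applying the same classical channel to $\ell$ independent draws from $f$ and from $(1+s)f$, respectively. Under $f$ we have
\begin{align*}
\E s=0,\qquad\E s^2=\Tr[(\rho-\sigma)^2\sigma^{-1}]\le2|\theta-\theta'|^2/d,\qquad|s|\le2\|B(\theta-\theta')\|.
\end{align*}
Data processing for the $\chi^2$-divergence bounds the left side of Eq.~\eqref{eq:chi} by $(1+\E s^2)^\ell$, which proves that equation. H\"older's inequality gives $p_\theta(z)\le p_{\theta'}(z)^{1-1/k}\big(\E(1+s)^k\big)^{\ell/k}$. When $k|s|\le1$ we have $(1+s)^k\le e^{ks}\le1+ks+k^2s^2$, and Eq.~\eqref{eq:harnack} follows.
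\end{proof}

\begin{thebibliography}{99}
\bibitem{Haah} J. Haah, A. W. Harrow, Z. Ji, X. Wu and N. Yu, Sample-optimal tomography of quantum states, IEEE Trans. Inf. Theory \textbf{63}, 5628 (2017).
\bibitem{OW} R. O'Donnell and J. Wright, Efficient quantum tomography, STOC (2016).
\bibitem{Chen23} S. Chen, B. Huang, J. Li, A. Liu and M. Sellke, When does adaptivity help for quantum state learning?, FOCS (2023).
\bibitem{Hu} Y. Hu, E. Cervero-Mart\'in, E. Theil, L. Man\v{c}inska and M. Tomamichel, Sample optimal and memory efficient quantum state tomography, arXiv preprint (October 2024).
\bibitem{CLL} S. Chen, J. Li and A. Liu, An optimal tradeoff between entanglement and copy complexity for state tomography, STOC (2024).
\bibitem{PSW} A. Pelecanos, J. Spilecki and J. Wright, The debiased Keyl's algorithm: a new unbiased estimator for full state tomography, arXiv preprint (2025).
\bibitem{KLMR} U. Keskin, J. Luo, M. Majid and M. Radzihovsky, Tight lower bounds for state tomography with limited entanglement, arXiv:2609.05718.
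\bibitem{NZ} A. Nayak and X. Zhou, Optimal low-rank quantum state tomography with bounded-sample joint measurements, arXiv:2609.10514.
\bibitem{PSTW} A. Pelecanos, J. Spilecki, E. Tang and J. Wright, Mixed state tomography reduces to pure state tomography, arXiv:2511.15806.
\bibitem{CCHL} S. Chen, J. Cotler, H.-Y. Huang and J. Li, Exponential separations between learning with and without quantum memory, FOCS (2021).
\bibitem{TS} Y. Tao and H. Shen, Structural lower bounds for quantum property estimation with persistent memory, arXiv:2611.05792.
\bibitem{SD} J. Steinhardt and J. Duchi, Minimax rates for memory-bounded sparse linear regression, COLT (2015).
\bibitem{BC} A. Borodin and S. Cook, A time-space tradeoff for sorting on a general sequential model of computation, SIAM J. Comput. \textbf{11}, 287 (1982).
\bibitem{KSW} H. Klauck, R. \v{S}palek and R. de Wolf, Quantum and classical strong direct product theorems and optimal time-space tradeoffs, SIAM J. Comput. \textbf{36}, 1472 (2007).
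\bibitem{BH} F. G. S. L. Brand\~ao and A. W. Harrow, Quantum de Finetti theorems under local measurements with applications, STOC (2013).
\bibitem{FO} S. T. Flammia and R. O'Donnell, Quantum chi-squared tomography and mutual information testing, Quantum \textbf{8}, 1381 (2024).
\bibitem{Maurey} B. Maurey, Some deviation inequalities, Geom. Funct. Anal. \textbf{1}, 188 (1991).
\bibitem{Matsumoto} K. Matsumoto, A new quantum version of $f$-divergence, arXiv:1311.4722.
\end{thebibliography}

\end{document}
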